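# TRACKING LOW-TEMPERATURE Q-LEARNERS IN A FINITE STATE MARKOV GAME: THE THRESHOLD log N / N AND SPONTANEOUS COLLUSION

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction · 2. Main Theorem and its Proof · 3. Application to Markov Games played by Q-tables · 4. Q-tables playing a Prisoner's Dilemma with memory · References · Appendix A. Additional Proofs

## 1. Introduction

Independent Q-learners often earn more than competitive profits (Calvano et al. 2020). Banchio and Mantegazza 2022 explain this, for stateless games, through a fluid approximation of ε-greedy learning. Their collusive state lies on the discontinuity of the policy, where their convergence theorem does not apply. Kerzreho 2025 obtains a fluid limit for finite Markov games by averaging over the invariant distribution of the state. His theorem needs a Lipschitz policy, so he uses a soft-max of fixed temperature τ. Two questions remain. Does the averaged ODE still describe the learners when the policy is nearly greedy? And do the stochastic algorithms themselves collude spontaneously in Markov games?

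We let the temperature $\tau_N$ vanish together with the learning rate $1/N$. The game is communicating, and each initial table is indifferent between actions. Both answers depend on how $\tau_N$ compares with $\log N/N$.

- **The threshold (Theorem 1).** Above $\log N/N$, the learners follow an explicit ODE in which policies solve a matrix scaling problem, for as long as that scaling is stable. Below it, they cannot follow this ODE once some joint action reinforces itself for every player.
- **Collusion (Theorem 2).** Consider a symmetric game with two players, two actions, anonymous transitions and a unique cartel action in each state. Below the threshold, and in particular for ε-greedy learners, the cartel action has long-run frequency $1-O(\varepsilon)$. This holds for every discount factor and every small fixed $\varepsilon>0$. The initial tables must be equal and optimistic. When actions affect the state, their optimism must also satisfy an explicit upper bound.
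- **An exact learning curve (Theorem 3).** For optimistic learners with a common reward, $1/N\ll\tau_N\ll\log N/N$ and slowly vanishing exploration, the ODE is reflected on the planner's Bellman inequalities. As the discount factor tends to 1, the whole learning curve is given by one concave program.

The threshold is sharp. In a prisoner's dilemma with exogenous shocks, mutual cooperation has long-run frequency $1-O(\varepsilon)$ below it and at most $1/4$ above it. Throughout, $N\to\infty$ is taken before the fluid horizon grows. Nothing is claimed for fixed $N$, or for $\tau_N$ of exact order $\log N/N$.

The mechanism of Theorem 2 is the spontaneous coupling of Banchio and Mantegazza, which is related to aspiration learning (Karandikar et al. 1998). Compte 2023 observed that simultaneous experiments can start a cooperative phase. Xu and Zhao 2024 point out that the fluid model keeps the players symmetric by construction, and find eventual defection in simulations at a fixed learning rate. Here symmetry on fluid horizons is proved. Bertrand et al. 2023 prove collusion in self-play, and Goll et al. 2025 study the stateless soft-max dynamics. For common rewards, optimality is known for modified algorithms (Yongacoglu et al. 2019, Jiang and Lu 2023), and for a single optimistic learner (Even-Dar and Mansour 2001). We borrow occupation-measure averaging from Kurtz 1992, drift bounds from Hajek 1982, and scaling and capacity from Sinkhorn 1964 and Gurvits 2004.

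Section 2 proves the threshold. Section 3 describes what happens below it, and Section 4 treats the prisoner's dilemma.

## 2. Main Theorem and its Proof

### 2.1. Set up.

There are $m\ge2$ players, a finite state space $\mathcal S$, and an action set $A$ of size $n\ge2$ for each player. A joint action $a\in A^m$ gives rewards $R^i(s,a)$ and transitions $P(s'|s,a)$. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

Player $i$ holds a table $Q^i_k$, with $V^i_k(s)=\max_bQ^i_k(s,b)$. At step $k$ only the entry just played changes:

$$Q^i_{k+1}(s_k,a^i_k)=Q^i_k(s_k,a^i_k)+\tfrac1N\big(R^i(s_k,a_k)+\gamma V^i_k(s_{k+1})-Q^i_k(s_k,a^i_k)\big),\qquad \gamma\in[0,1).$$

Independently of the others, she draws an *intended* action from $\sigma^i_k\propto\exp(Q^i_k(s_k,\cdot)/\tau_N)$, and replaces it by a uniform action with probability $\varepsilon_N$. When $\tau_N=0$, $\sigma^i_k$ is uniform on the maximisers.

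**Assumption 1.**

- *The graph with an edge $s\to s'$ whenever $P(s'|s,a)>0$ for some $a$ is strongly connected.*
- *The initial tables are flat, $Q^i_0(s,b)=V^i_0(s)$, and do not depend on $N$.*
- *$\tau_N\to0$ and $\varepsilon_N\to\varepsilon\in[0,1)$.*

The regime is **hot** if $N\tau_N/\log N\to\infty$. It is **cold** if $\varepsilon_N>0$ and $(1+N\tau_N)\log(2/\varepsilon_N)=o(\log N)$. For fixed $\varepsilon>0$, cold simply means $\tau_N=o(\log N/N)$.

We identify a profile $\pi\in\Delta(A)^m$ with its product measure, and set $\hat\pi^i=(1-\varepsilon)\pi^i+\varepsilon/n$. Brackets $\langle\cdot,\cdot\rangle$ denote scalar products. The *slack* and the *drift* are

$$Z^i(s,a)=V^i(s)-R^i(s,a)-\gamma PV^i(s,a),$$

$$v^i_b(Q,s,\pi)=\sum_{a:\,a^i=b}\hat\pi(a)\big(R^i(s,a)+\gamma PV^i(s,a)-Q^i(s,b)\big).$$

For fixed $(Q,s)$, the *fast flow* is $\dot\pi^i_b=\pi^i_b\,(v^i_b-\langle\pi^i,v^i\rangle)$.

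A *fluid limit* is a subsequential limit in law of the pair formed by $t\mapsto Q_{\lfloor Nt\rfloor}$ and $\frac1N\sum_k\delta_{(k/N,s_k,\sigma_k)}$.

**Proposition 1.** *Under Assumption 1 these pairs are tight. A fluid limit consists of a bounded Lipschitz path $Q$ and a measure $dt\,\nu_t(s,d\pi)$. Put $w_t(s,a)=\int\hat\pi(a)\,\nu_t(s,d\pi)$ and $\mu_t(s)=\sum_aw_t(s,a)$. The number of plays of $(s,a)$ before step $NT$, divided by $N$, converges to $\int_0^Tw_t(s,a)\,dt$. Almost surely, for almost every $t$:*

1. *$\dot Q^i(s,b)=\int v^i_b\,d\nu_t(s,\cdot)$.*
2. *$w_t$ is a balanced probability, meaning $\sum_{s,a}w_t(s,a)P(s'|s,a)=\mu_t(s')$.*
3. *If $Q^i(s,b)<V^i(s)$, then $\pi^i_b=0$ for $\nu_t(s,\cdot)$-almost every $\pi$.*
4. *If $N\tau_N\to\infty$, then $\nu_t(s,\cdot)$ is invariant under the fast flow, and $\dot V^i(s)=\int\langle\pi^i,v^i\rangle\,d\nu_t(s,\cdot)$.*

The proof is in the appendix. By Skorokhod's representation and a further extraction, we may argue pathwise and assume that errors vanishing in probability vanish almost surely.

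For flat tables, a *scaling* at $s$ is an interior profile $\pi$ such that

$$\sum_{a:\,a^i=b}\hat\pi(a)Z^i(s,a)=y^i(s)\quad\text{does not depend on }b,\text{ for each }i.$$

Scalings are exactly the interior rest points of the fast flow. Given one at each state, let $\mu_\pi$ be the invariant distribution of the state under $\hat\pi$. The *scaling ODE* is

$$\dot V^i(s)=-\mu_\pi(s)\,y^i(s).\tag{1}$$

A *regular solution* on $[0,T]$ is a continuous pair $(V(t),\pi_t)$ solving (1) from $V_0$, with two properties: each $\pi_t(s)$ is a linearly stable scaling, and the uniform profile lies in the basin of $\pi_0(s)$.

When $V_0$ is a large constant, a regular solution exists on some interval in every game. Indeed, the rescaled drift is then close to $v^i_b=-\hat\pi^i_b$, for which the uniform profile is linearly stable.

Finally, a joint action $a$ is *self-reinforcing* at $(Q,s)$ if $v^i_{a^i}(Q,s,\delta_a)>v^i_b(Q,s,\delta_a)$ for all $i$ and all $b\ne a^i$. For $\varepsilon=0$, this holds whenever $Z^i(s,a)<0$ for all $i$.

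### 2.2. Theorem and its proof.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) In the hot regime, if $(V,\pi)$ is a regular solution on $[0,T]$, every fluid limit coincides with it there:*
$$Q^i(t,s,b)=V^i(t,s),\qquad \nu_t(s,\cdot)=\mu_{\pi_t}(s)\,\delta_{\pi_t(s)}.$$

*(b) In the cold regime, every fluid limit has the following property almost surely. For almost every $t$, if some joint action is self-reinforcing at $(Q(t),s)$, then $\nu_t(s,\cdot)$ gives no mass to interior profiles. In particular, the conclusion of (a) fails almost surely for any regular solution that meets a self-reinforcing action.*

We use one standard estimate several times.

**(E)** Let $L_k$ be adapted. Suppose that at each step it either is known not to move, or moves by at most $c'/r$ with conditional mean at most $-c/r$. Then $e^{\lambda rL_k}$ is a supermartingale for some $\lambda=\lambda(c,c')>0$. Hence, while these conditions hold, $L$ rises by $x$ with probability at most $e^{-\lambda rx}$.

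*Proof.* **Step 1.** Use the coordinates $x^i=Q^i(s,\cdot)/\tau_N$ modulo constants. In them, the interior fast flow is $\dot x=v$.

Fix $t$ and $s$. An asymptotically stable rest point has a smooth proper Lyapunov function $L$ on its basin, whose derivative along the flow is negative away from the point (Khalil 2002, Theorem 4.17). Normalise $L$ to vanish at $\pi_t(s)$. If $t=0$, scale it so that $L<1$ at the uniform profile.

There is a neighbourhood $\mathcal U$ of $V(t)$ such that, for flat tables in $\mathcal U$:

- the derivative of $L$ is at most $-c<0$ on $\{1\le L\le2\}$;
- all orbits in $\{L\le2\}$ converge to one scaling, which depends smoothly on the tables.

For the second point, $L$ drives the orbits close to $\pi_t(s)$, where linear stability applies.

**Step 2.** On $\{L\le 2\}$ the rows at $s$ are flat up to $O(\tau_N)$. At a visit to $s$, $x$ therefore moves by $O(1/(N\tau_N))$, with mean $(v+o(1))/(N\tau_N)$. It does not move at other steps.

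By (E), while the values lie in $\mathcal U$, an excursion from $\{L<1\}$ reaches $\{L>2\}$ with probability at most $e^{-\lambda N\tau_N/2}$. There are at most $NT$ excursions. So in the hot regime, with probability tending to 1, $x$ stays in $\{L\le2\}$ once it has been in $\{L<1\}$.

**Step 3.** Cover $[0,T]$ by finitely many overlapping intervals, each attached to one choice of $\mathcal U$ and of the functions $L$. On each interval we require $V(t)\in\mathcal U$ and $\pi_t(s)\in\{L<1\}$.

On the first interval, Step 2 shows that the limiting tables are flat and that $\nu_t(s,\cdot)$ is carried by $\{L\le2\}$, until the values leave $\mathcal U$. By Proposition 1(4), $\nu_t(s,\cdot)$ is carried by the unique scaling there. By Proposition 1(2), its mass is the invariant distribution.

The limit thus solves the same smooth ODE as $V$. It equals $V$ and stays in $\mathcal U$. On the overlap with the next interval, every state is then visited with $x$ in the next set $\{L<1\}$, with probability tending to 1. Induction proves (a).

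**Step 4.** In the cold regime, choose $\ell=\ell_N$ such that

$$\frac{\ell_N}{\tau_N+1/N}\to\infty,\qquad N\ell_N\log(2/\varepsilon_N)=o(\log N).\tag{2}$$

If all coordinates of $\sigma_k$ exceed some $\eta>0$, the current rows have oscillation at most $\tau_N\log(1/\eta)\le\ell_N$. Consider the open set on which all coordinates exceed $\eta$ and $a$ is self-reinforcing by more than $\eta$. By Lemma 1 below, its limiting mass is zero. Letting $\eta\downarrow0$ proves (b). □

**Lemma 1.** *Assume (2), and fix $s$, $a$, $\eta>0$ and $T$. Call a step $k<NT$ exposed if:*

- *$s_k=s$;*
- *every row $Q^i_k(s,\cdot)$ has oscillation at most $\ell$;*
- *$v^i_{a^i}-v^i_b\ge\eta$ at $(Q_k,s,\delta_a)$ for all $i$ and $b\ne a^i$.*

*Then the expected number of exposed steps is at most $N^{o(1)}$.*

*Proof.* Call $Q^i(s,a^i)-Q^i(s,b)$, for $b\neq a^i$, the *margins*. The tables move by $O(1/N)$ per step. So there is $\delta>0$ such that, during the $\delta N$ steps following an exposed step, a visit to $s$ at which $a$ is intended raises each margin by at least $\eta/(2N)$ in mean. Put $J=\lceil8N\ell/\eta\rceil$.

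Start a *trial* at an exposed step. It fails as soon as, after its $J$-th visit to $s$, some margin is at most $\ell$. It succeeds if it lasts $\delta N$ steps. The next trial starts at the next exposed step. A trial contains at most $J$ exposed steps.

Consider the auxiliary law under which $a$ is intended at the first $J$ visits of the trial. Each margin starts at or above $-\ell$, and over these visits it gains a drift of at least $4\ell$. Its martingale part has variance $O(J/N^2)=o(\ell^2)$. So with auxiliary probability at least $1/2$, either the trial succeeds before its $J$-th visit, or all margins exceed $2\ell$ after that visit.

Every joint action has true probability at least $(\varepsilon_N/n)^m$. The same event therefore has true probability at least $\frac12(\varepsilon_N/n)^{mJ}$.

While all margins exceed $\ell\gg\tau_N$, the action $a$ is intended with probability $1-o(1)$, so each margin has drift at least $\eta/(4N)$ per visit. By (E), one of them returns to $\ell$ during the trial with probability at most $mn\,e^{-\lambda N\ell}\le1/2$.

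Each trial thus succeeds with conditional probability at least $q=\frac14(\varepsilon_N/n)^{mJ}=N^{-o(1)}$. At most $T/\delta+1$ trials succeed. The expected number of exposed steps is therefore at most $J(T/\delta+1)/q=N^{o(1)}$. □

## 3. Application to Markov Games played by Q-tables

### 3.1. Symmetric games with two actions.

Let $m=2$ and $A=\{C,D\}$. The *cartel* controls both actions and receives $\bar R=(R^1+R^2)/2$. Let $V^*$ be its optimal discounted value, and define the gaps
$$G(s,a)=V^*(s)-\bar R(s,a)-\gamma PV^*(s,a)\ge0.$$

**Assumption 2.**

- *$R^1(s,b,b')=R^2(s,b',b)$, and transitions are anonymous: $P(\cdot|s,C,D)=P(\cdot|s,D,C)$.*
- *Each state has exactly one joint action $a^*(s)$ with zero gap. Let $\Gamma$ be the smallest positive gap.*
- *The players have the same initial values $V_0$, and one of the following holds:*
  - *(I) transitions do not depend on actions, and the initial slack of $a^*(s)$ is nonnegative at every $s$;*
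  - *(II) $V^*\le V_0\le V^*+B$, where $B>0$ and $\gamma B<\Gamma$.*

The cartel policy is not required to be an equilibrium.

**Theorem 2.** *Under Assumptions 1 and 2 there are $\varepsilon_0,K>0$, depending only on the game, $\gamma$ and $V_0$, such that the following holds. Let $\varepsilon_N=\varepsilon\in(0,\varepsilon_0]$ and $0\le\tau_N=o(\log N/N)$.*

*Every fluid limit satisfies $Q^1=Q^2$ and $V\ge V^*-K\varepsilon$ at all times. For every $T$, with probability tending to 1, the cartel action is played in at least a fraction $1-K(\varepsilon+1/T)$ of the first $NT$ steps.*

*Proof.* By symmetry and uniqueness, $a^*(s)$ is diagonal. Relabel actions state by state so that it is $CC$. Write

$$p=\pi^1_C,\quad q=\pi^2_C,\quad d^i=Q^i(s,C)-Q^i(s,D),\quad \beta^i=v^i_C-v^i_D,\quad \bar Z=\tfrac12(Z^1+Z^2).$$

Put $c_0=\Gamma/2$ in case (I) and $c_0=(\Gamma-\gamma B)/2$ in case (II). Initially $\bar Z(s,a)\ge2c_0$ for all $s$ and all $a\ne CC$. We work up to the first time $t_1$ at which one of these slacks equals $c_0$. Constants in $O(\cdot)$ do not depend on $\varepsilon\le1/2$.

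**Step 1.** *The tables remain equal.* Let $\kappa=\|Q^1-Q^2\|_\infty$ and $j=\int(p-q)\,d\nu_t(s,\cdot)$. Let
$$\delta_{bb'}=R^1(s,b,b')+\gamma PV^1(s,b,b')-Q^1(s,b).$$
Symmetry gives

$$v^1_C-v^2_C=(1-\varepsilon)(p-q)\delta_{CD}+O(\kappa),\qquad v^1_D-v^2_D=-(1-\varepsilon)(p-q)\delta_{DC}+O(\kappa).\tag{3}$$

Moreover, $\delta_{CD}+\delta_{DC}=-2\bar Z(s,CD)+|d^1|+O(\kappa)$. If $j\ne0$, Proposition 1(3) forces $d^1d^2\le0$, so $|d^1|\le2\kappa$. Hence

$$\tfrac{d}{dt}(d^1-d^2)=-2(1-\varepsilon)\bar Z(s,CD)\,j+O(\kappa).$$

If $d^1>d^2$, then $p=1$ or $q=0$, so $j\ge0$. The case $d^1<d^2$ is symmetric. On $\{d^1=d^2\}$ the left side vanishes almost everywhere. In all cases,

$$\tfrac d{dt}|d^1-d^2|\le-c_0|j|+O(\kappa).$$

Thus $\int_0^t|j|=O(\int_0^t\kappa)$. By (3), $\kappa(t)=O(\int_0^t\kappa)$, and Grönwall's lemma gives $\kappa=0$.

**Step 2.** *The cartel action stays on top.* If $d<0$, both players intend $D$, and $\dot d=\mu_t(s)(\bar Z(s,DD)+O(\varepsilon))\ge0$ for small $\varepsilon$. So $d\ge0$ and $V=Q(\cdot,C)$.

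Put $\zeta(s)=-\bar Z(s,CC)$. Almost everywhere,

$$\dot V(s)=\mu_t(s)\big(\zeta(s)+O(\varepsilon)\big)\ \text{ if }d>0,\qquad \dot V(s)=-\tfrac12\langle\bar Z(s,\cdot),w_t(s,\cdot)\rangle\ \text{ if }d=0.\tag{4}$$

The second formula is the average of the four equal derivatives $\dot Q^i(s,b)$.

**Step 3.** *Locking in.* We have $\beta^i(\delta_{CC})=\zeta(s)+O(\varepsilon)$, so $CC$ is self-reinforcing when $\zeta(s)>K_1\varepsilon$, for a suitable $K_1$. Take a compact time interval on which this inequality holds. We show that $\nu_t(s,\cdot)$ is carried there by $\delta_{CC}$.

Return to the $N$-th process, with $\ell$ as in (2), and put

$$x^i=d^i/\ell,\qquad F(x)=\log\big(1+e^{-x^1-x^2}\big)+\Lambda\sqrt{1+(x^1-x^2)^2}.$$

The function $F$ has bounded first and second derivatives, and $N\ell\to\infty$. The change of $\ell F$ over the interval is therefore

$$\frac1N\sum_{k:\,s_k=s}\ \sum_a\sigma_k(a)\,\big\langle\nabla F(x_k),\beta(\delta_a)\big\rangle+o(1).$$

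By Steps 1 and 2, $d^1-d^2=o(1)$ and $d^i\ge-o(1)$. So $\ell F=o(1)$ throughout.

Since $\tau_N\ll\ell$, we may discard the terms in which a player intends $C$ with $x^i<-1/2$, or $D$ with $x^i>1/2$. In every remaining term with $a\ne CC$, the rows are flat up to $o(1)$. There are three cases.

- If $a=CC$, then $\beta^1=\beta^2+o(1)$ and both are positive. The scalar product is at most $o(1)$.
- If $a=DD$, then $\beta^1=\beta^2+o(1)$, both are at least $c_0/2$, and $x^1+x^2\le1$. The product is at most $-c_0/4$.
- If $a=CD$ and $x^1-x^2\ge1/2$, then (3) gives $\beta^1-\beta^2\le-c_0+o(1)$. For a large fixed $\Lambda$, the product is at most $-c_0/4$. If instead $x^1-x^2<1/2$, then $|x^1|,|x^2|\le1$, and Lemma 1 allows only $o(N)$ such steps. The case $DC$ is symmetric.

It follows that $\frac1N\sum_{s_k=s}(1-\sigma_k(CC))\to0$. So the first formula in (4) holds almost everywhere on $\{\zeta(s)>K_1\varepsilon\}$, even when $d=0$.

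**Step 4.** *The time $t_1$ is infinite.* Let $e=V-V^*$, so that $\bar Z=G+e(s)-\gamma Pe$.

In case (II), suppose that $e$ attains its minimum at $s$ and $e(s)<-K_2\varepsilon$. Then $\zeta(s)\ge(1-\gamma)K_2\varepsilon$, and Step 3 gives $\dot V(s)\ge0$ when $K_2$ is large. Suppose instead that $e$ attains its maximum at $s$ and $e(s)>B$. Then $\bar Z(s,\cdot)\ge(1-\gamma)B$, and (4) gives $\dot V(s)\le0$ for small $\varepsilon$. Hence $-K_2\varepsilon\le e\le B$.

In case (I), $\mu_t=\mu$ is constant and positive, and $\bar Z=G-\zeta$. Suppose that $\zeta^+=\max_s\mu(s)\zeta(s)$ exceeds $K_2\varepsilon$ and is attained at $s$. Step 3 gives $\dot V(s)\ge\zeta^+-O(\varepsilon)$, and (4) gives $\dot V\le\zeta^++O(\varepsilon)$ at every state. For large $K_2$,
$$\dot\zeta(s)=\gamma P\dot V-\dot V(s)\le-(1-\gamma)\zeta^++O(\varepsilon)\le0.$$
Hence $\zeta\le O(\varepsilon)$. This means $e\ge\gamma Pe-O(\varepsilon)$, so $e\ge-O(\varepsilon)$.

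In both cases $\bar Z(s,a)\ge2c_0-O(\varepsilon)$ for $a\ne CC$. So $t_1=\infty$ when $\varepsilon$ is small.

**Step 5.** Sum Proposition 1(1) over all entries, then use items (2) and (3) of that proposition:

$$\tfrac12\sum_{i,s,b}\dot Q^i(s,b)=-\langle G,w_t\rangle-(1-\gamma)\langle e,\mu_t\rangle+O(\varepsilon)\le-\langle G,w_t\rangle+O(\varepsilon).$$

The tables are bounded, so $\int_0^T\langle G,w_t\rangle\,dt=O(1+\varepsilon T)$. Since $G\ge\Gamma$ away from the cartel action, Proposition 1 gives the frequency bound. □

### 3.2. Games with a common reward.

Now $m$ and $n$ are arbitrary, and $R^i=R$ for all $i$. The *capacity* of a nonnegative array $Y$ on $A^m$ is

$$\operatorname{cap}Y=\inf_{\pi\text{ interior}}\frac{\langle Y,\pi\rangle}{\prod_{i,b}(\pi^i_b)^{1/n}}.$$

For a $2\times2$ matrix it equals $2\sqrt{Y_{11}Y_{22}}+2\sqrt{Y_{12}Y_{21}}$. Put $\Phi(Z)=\sum_s\log\operatorname{cap}Z(s,\cdot)$.

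Let $\rho^*$ be the planner's optimal average reward, that is, the maximum of $\langle R,w\rangle$ over balanced probabilities. For $\rho>\rho^*$, define

$$\Psi(\rho)=\max\big\{\Phi(Z):\ Z(s,a)=\rho+h(s)-R(s,a)-Ph(s,a)\ge0,\ h\in\mathbb R^{\mathcal S}\big\}.$$

This function is finite, concave and strictly increasing.

**Theorem 3.** *Let Assumption 1 hold in the cold regime, with $\varepsilon_N\to0$ and $N\tau_N\to\infty$. Let the reward be common, and let all initial entries equal $\rho_0/(1-\gamma)$, where $\rho_0>\max R$.*

*(a) In every fluid limit the tables are flat, equal and nonincreasing, and all slacks are nonnegative. Almost every profile used at a state is either a scaling or is supported on joint actions of zero slack.*

*(b) Define $\rho(\theta)$ by*
$$\Psi(\rho(\theta))=\Psi(\rho_0)-\theta/n$$
*when this has a solution above $\rho^*$, and by $\rho(\theta)=\rho^*$ otherwise. As $\gamma\to1$, for any choice of fluid limits and every $\theta\ge0$,*

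$$(1-\gamma)V\Big(\frac{\theta}{1-\gamma},s\Big)\to\rho(\theta),\qquad (1-\gamma)\int_0^{\theta/(1-\gamma)}\!\langle R,w_t\rangle\,dt\to\int_0^\theta\rho\;-\;n\,\#\mathcal S\,\big(\rho_0-\rho(\theta)\big).$$

The choice $\tau_N=\sqrt{\log N}/N$ and $\varepsilon_N=1/\log N$ satisfies the hypotheses. The capacity acts as a barrier function for the planner's linear program, although no player observes another's action. The proof is in the appendix.

## 4. Q-tables playing a Prisoner's Dilemma with memory

### 4.1. Sharpness of the threshold.

We use the gain matrix of Kerzreho 2025, with $1<g<2$. All initial entries equal a constant $M$.

| | C | D |
|---|---|---|
| **C** | $(2g,\,2g)$ | $(g,\,2+g)$ |
| **D** | $(2+g,\,g)$ | $(2,\,2)$ |

**Corollary 1.** *Consider either of the following games.*

- *(I) The parameter $g=g(s)$ follows an exogenous irreducible chain, and $(1-\gamma)M\ge2\max g$.*
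- *(II) The state records the number of cooperators in each of the last $r$ rounds, and $0\le M-\frac{2g}{1-\gamma}$ with $\gamma\big(M-\frac{2g}{1-\gamma}\big)<g-1$.*

*Fix a small $\varepsilon>0$, and let $f_{N,T}$ be the frequency of $CC$ in the first $NT$ steps. The following hold with probability tending to 1.*

1. *If $\tau_N=o(\log N/N)$, then $f_{N,T}\ge1-K(\varepsilon+1/T)$.*
2. *In the hot regime, $f_{N,T}\le1/4+\delta$ for any fixed $\delta>0$. In case (II) this part also assumes $(1-\gamma)M\le2+g$ and $2\gamma/(1-\gamma)<2-g$.*

*Proof.* The first point is Theorem 2, with $\Gamma=\min g-1$.

For the second, the Bellman target of $D$ exceeds that of $C$ by at least some $c>0$, whatever the rival does. In case (I) the difference is $2-g(s)$. In case (II) it is at least $2-g-2\gamma/(1-\gamma)$, because all entries stay in $[\frac g{1-\gamma},\frac{2+g}{1-\gamma}]$.

When $d^i/\tau_N\in[\eta,2\eta]$, each action has probability $1/2+O(\eta)$. The drift of $d^i$ at a visit is then at most $(-c/2+O(\eta))/N$, which is negative for small $\eta$. By (E) and a union bound, $d^i\le2\eta\tau_N$ during all $NT$ steps, with probability tending to 1. So $CC$ has conditional probability at most $1/4+O(\eta)$ at every step. □

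### 4.2. The four-state example.

Now take $\mathcal S=\{CC,CD,DC,DD\}$, the last joint action, exactly as in Kerzreho 2025. These transitions are not anonymous, so Theorem 2 does not cover them. Theorem 1 does. It also shows that the invariant distribution by itself creates a pattern of reward and punishment, even when $\gamma=0$.

**Proposition 2.** *Let $1<g<2$, $0\le\gamma<1$ and $(1-\gamma)M>2g$. There is $T>0$ such that, for all small $\varepsilon$, a regular solution exists on $[0,T]$. On $(0,T]$, both players cooperate with probabilities*
$$p_{DD}<p_{CD}=p_{DC}<p_{CC}<1/2.$$
*At time $T$, the action $CC$ is self-reinforcing in state $DD$. Hence the learners follow this solution in the hot regime, and do not follow it in the cold regime.*

*Proof.* We seek common values $V_0,V_1,V_2$, indexed here by the number $k$ of cooperators in the last round. In a state of index $k$, a player's slacks are

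$$Z_{CC}=V_k-2g-\gamma V_2,\qquad Z_{CD}=Z_{DC}+2=V_k-g-\gamma V_1,\qquad Z_{DD}=Z_{CC}+2\xi,$$

where $\xi=g-1+\gamma(V_2-V_0)/2$. Let $\Omega$ be the compact set on which $V_0\le V_1\le V_2\le M$, $\xi\le1$ and $V_0\ge2g+\gamma V_2$. On $\Omega$,
$$Z_{CD}+Z_{DC}=2Z_{CC}+2(g-1)+2\gamma(V_2-V_1)>0.$$

Let $p,q$ be the actual cooperation probabilities, and let $X=p/(1-p)$. Then

$$\beta^1-\beta^2=-(p-q)(Z_{CD}+Z_{DC}),\qquad \beta^1|_{q=p}=(1-p)^2\big(Z_{DD}-2X-Z_{CC}X^2\big).$$

So the positive root of $Z_{CC}(1-X^2)=2(X-\xi)$ gives a linearly stable scaling, which attracts the whole diagonal. This root lies in $[\xi,1]$. When $\xi<1$, it is below 1 and strictly increasing in $V_k$. Also $y=\frac12\langle Z,\hat\pi\rangle>0$. Thus (1) is a smooth ODE near $\Omega$, and it does not depend on $\varepsilon$ when $\varepsilon$ is small.

The invariant masses of $DD$, $CD$ and $CC$ are the averages of $(1-p)^2$, $p(1-p)$ and $p^2$. When $\xi<1$, they are strictly decreasing in this order. Consequently $V_{k+1}-V_k$ has positive derivative whenever it vanishes.

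If $\xi=1$, then $\gamma>0$, $V_2>V_0$ and play is uniform. In that case $y_2>y_0$, so $\dot\xi<0$. Therefore $\xi$ never reaches 1.

All values decrease at a speed bounded below on $\Omega$, so the solution leaves $\Omega$. It can do so only by making $V_0<2g+\gamma V_2$. Choose such a time $T$ close enough to the exit that the other strict inequalities persist. Then $Z_{CC}<0$ in state $DD$, and $CC$ is self-reinforcing there for small $\varepsilon$. □

## Appendix A. Additional Proofs

### A.1. Proposition 1.

*Proof.* The entries are bounded by $\max(\|V_0\|_\infty,\|R\|_\infty/(1-\gamma))$ and move by $O(1/N)$ per step. On a bounded time interval the measures live on a compact space, and their time marginal tends to Lebesgue measure. This gives tightness and the stated form of the limit.

Subtract conditional means from the increments of $Q$, from $\frac1N\mathbb 1\{(s_k,a_k)=(s,a)\}$ and from $\frac1N\mathbb 1\{s_{k+1}=s'\}$. The resulting martingales have variance $O(T/N)$. The conditional means are continuous functions of the tables, of $\sigma_k$ and of $\varepsilon_N$, so they pass to the limit. This gives the frequencies and item (1). Arrivals at a state and departures from it differ by at most one, which gives (2). Item (3) follows from $\tau_N\to0$.

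For (4), let $H$ be smooth on $\Delta(A)^m$, and let $F$ be its composition with the soft-max. Then $F$ has bounded first and second derivatives. An increment of $\tau_NF(Q(s,\cdot)/\tau_N)$ equals
$$\langle\nabla F,\Delta Q\rangle+O\big(1/(N^2\tau_N)\big).$$
Over $NT$ steps the remainders and the martingale part vanish, while the total change is $O(\tau_N)$.

So for almost every $t$, the derivative of $H$ along the fast flow has zero integral under $\nu_t(s,\cdot)$. Taking $H$ in a countable $C^1$-dense family gives invariance. The same expansion applied to $F(x)=\log\sum_be^{x^i_b}$ gives the formula for $\dot V^i$. □

### A.2. Theorem 3.

Capacity is concave, monotone and homogeneous of degree one. It is upper semicontinuous as an infimum of linear forms. It is lower semicontinuous because $Y'\ge(1-\delta)Y$ for nonnegative $Y'$ near $Y$.

The logarithm of the ratio defining $\operatorname{cap}Y$ is convex in soft-max coordinates. Its gradient is $(\omega^i_b-1/n)_{i,b}$, where the $\omega^i$ are the marginals of $\omega=Y\pi/\langle Y,\pi\rangle$. Hence scalings attain the infimum.

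Linear programming duality provides positive feasible slacks for $\rho>\rho^*$. The feasible $h$ have bounded oscillation, by the argument of Step 4 below. The stated properties of $\Psi$ follow.

*Proof.* **Step 1.** *Feasibility.* Let $\kappa(t)$ be the largest of the differences $|V^i(s)-V^j(s)|$ and of the negative parts of the slacks. Put $\bar\kappa(t)=\int_0^t\kappa$, and let $U^i(s)$ be the mean of the row $Q^i(s,\cdot)$.

Since $\varepsilon=0$, entries below the maximum are frozen, and no entry rises faster than $\kappa$. Each row therefore has oscillation at most $\bar\kappa$. Also $n\dot U^i(s)=-\langle Z^i(s,\cdot),w_t(s,\cdot)\rangle$ and $|Z^i-Z^j|\le2\kappa$. Hence

$$|V^i-U^1|\le3\bar\kappa,\qquad 0\le E(s):=\sum_i\big(V^i(s)-U^i(s)\big)\le m\bar\kappa.$$

Fix $t$, $s$ and $\lambda>0$. Let $Y=Z^1(s,\cdot)+\kappa+\lambda>0$, with $\omega$ as above. The derivative of $\log\langle Y,\pi\rangle$ along the fast flow is $\sum_i\langle\omega^i-\pi^i,v^i\rangle$. Moreover, $v^i_b=-\langle Y,\pi\rangle\,\omega^i_b+O(\kappa+\lambda)$ for $\nu_t(s,\cdot)$-almost every $\pi$. Both parts of Proposition 1(4) then give

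$$\dot E(s)=-\int\langle Y,\pi\rangle\sum_{i,b}\big(\omega^i_b-\tfrac1n\big)^2\,d\nu_t(s,\cdot)+O(\kappa+\lambda).\tag{5}$$

Let $\tilde Z$ be the slack computed from $U^1$. If $\tilde Z(s,a)<-6\bar\kappa$, then all $Z^i(s,a)$ are negative. By Theorem 1(b), the sum of squares in (5) is then at least $n^{-2}$ almost everywhere. Letting $\lambda\to0$ gives $\dot U^1(s)\ge n\dot E(s)-O(\kappa)$, and so
$$\tfrac d{dt}\tilde Z(s,a)\ge n\dot E(s)-O(\kappa).$$

Integrate from the last time at which $\tilde Z(s,a)\ge-6\bar\kappa$. This gives $\tilde Z\ge-O(\bar\kappa)$. Thus $\kappa=O(\bar\kappa)$, and $\kappa=0$ by Grönwall's lemma.

Now $E=0$. Letting $\lambda\to0$ in (5) shows that almost every $\pi$ either satisfies $\langle Z,\pi\rangle=0$ or is a scaling. This proves (a).

**Step 2.** *All states descend.* From now on $\gamma\ge1/2$. Put $u(s)=-\dot V(s)=\frac1n\langle Z(s,\cdot),w(s,\cdot)\rangle$. By balance,

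$$n\sum_su(s)=(1-\gamma)\langle V,\mu\rangle-\langle R,w\rangle.\tag{6}$$

Work on the interval where $(1-\gamma)\min V>\rho^*$, so that (6) is positive.

If $u(s)=0$, only actions of zero slack are played at $s$. For almost every $t$ these slacks have zero derivative, so $Pu(s,a)=0$. The set $\{u=0\}$ therefore has no outflow, and by balance it has no inflow. But every joint action is played at a state with $u>0$. Strong connectedness forces $u>0$ at all states.

Since scalings attain the capacity, every $Y\ge0$ satisfies
$$\langle Y,w(s,\cdot)\rangle\ge nu(s)\,\frac{\operatorname{cap}Y}{\operatorname{cap}Z(s,\cdot)}.$$
Using $\log x\le x-1$, we get for all $Z'\ge0$

$$\Phi(Z')-\Phi(Z)\le\sum_s\frac{\langle Z'(s,\cdot)-Z(s,\cdot),w(s,\cdot)\rangle}{n\,u(s)}.\tag{7}$$

**Step 3.** *Dissipation.* Let $f(s,s')=\sum_aw(s,a)P(s'|s,a)$ and $\chi(x)=x-1-\log x\ge0$. Define
$$\mathcal D=\sum_{s,s'}f(s,s')\,\chi\big(u(s')/u(s)\big).$$
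The two marginals of $f$ agree, so the logarithms cancel. Since $\dot Z=\gamma Pu-u$,

$$\sum_s\frac{\langle\dot Z(s,\cdot),w(s,\cdot)\rangle}{n\,u(s)}=\frac{\gamma\mathcal D-(1-\gamma)}n.$$

By (7), this bounds the lower left derivative of $\Phi(Z(t))$ from below, outside a null set $\mathcal N$.

To integrate the bound, take $c>(1-\gamma)/n$ and put $\phi(t)=\Phi(Z(t))+ct$, on the maximal interval where it is finite. By monotonicity and homogeneity, $\log\operatorname{cap}$ is Lipschitz on arrays with a fixed support and nonzero entries bounded away from zero. Countably many such sets cover the path, so $\phi(\mathcal N)$ is null.

If $\phi$ decreased between two times, each intermediate level would be first reached at a point of $\mathcal N$. This is impossible, so $\phi$ is nondecreasing. In particular it stays finite, and

$$\gamma\int_0^t\mathcal D\le n\big(\Phi(Z(t))-\Phi(Z(0))\big)+(1-\gamma)t.\tag{8}$$

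**Step 4.** *Speeds equalise.* Let $h=V-\min V$. From $Z\ge0$ we have $\gamma Ph(s,a)\le h(s)+\rho_0-\min R$. Following paths from a minimiser shows that $h$, $Z$ and $u$ are bounded uniformly in $\gamma$.

Use the time $\theta=(1-\gamma)t$. Let $\rho_\gamma$ and $\bar u$ be the means over states of $(1-\gamma)V$ and of $u$. Then $d\rho_\gamma/d\theta=-\bar u$. Restrict to a bounded $\theta$-interval on which $\rho_\gamma\ge\rho^*+\delta$. There (6) bounds $\bar u$ from below. By (8), $\mathcal D\le\sqrt{1-\gamma}$ outside a set of $\theta$-measure $o(1)$.

A scaling satisfies
$$\pi(a)\ge\prod_{i,b}\pi^i_b=\big(\langle Z,\pi\rangle/\operatorname{cap}Z\big)^n.$$
Jensen's inequality then gives $w(s,a)\ge c\,u(s)^n$, with $c>0$ independent of $\gamma$. Start at a maximiser of $u$ and follow the edges of the graph. Outside the exceptional set, we obtain $u(s)/\bar u=1+o(1)$ at every state.

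**Step 5.** *The limit curve.* In (7), take $Z'$ optimal for $\Psi(\rho')$. Balance gives $\langle Z'-Z,w\rangle=\rho'-\rho_\gamma+o(1)$. Also
$$Z\le\rho_\gamma+O(1-\gamma)+h-R-Ph,$$
so $\Phi(Z)\le\Psi(\rho_\gamma)+o(1)$. Choosing $\rho'=\rho_\gamma\pm\eta$, with $0<\eta<\delta$, yields

$$\frac{\Psi(\rho_\gamma+\eta)-\Psi(\rho_\gamma)}\eta-o(1)\le\frac1{n\bar u}\le\frac{\Psi(\rho_\gamma)-\Psi(\rho_\gamma-\eta)}\eta+o(1).$$

Multiply by $\bar u=-d\rho_\gamma/d\theta$ and integrate. The exceptional set contributes $o(1)$. Letting $\gamma\to1$ and then $\eta\to0$ gives
$$\Psi(\rho_\gamma(\theta))=\Psi(\rho_0)-\theta/n+o(1)$$
as long as $\rho_\gamma\ge\rho^*+\delta$.

Pairing $Z\ge0$ with an optimal balanced probability shows that $\rho_\gamma\ge\rho^*-o(1)$ at all times. Since $\rho_\gamma$ is nonincreasing and $\delta$ is arbitrary, $\rho_\gamma\to\rho$. As $h$ is bounded, this is the first limit in (b). Integrating (6) gives the second. □
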